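# The discount condition of multi-scale Q-learning is sharp, even under fast mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-scale Q-learning (MQL) lets the agents of a cooperative, transition-independent Dec-POMDP learn independently, each on its own timescale. Bizon Monroc, Bušić, Dubuc and Zhu proposed it for wind farm control, with a convergence guarantee for $\beta\le 1-K$. Here $\beta$ is the discount factor, and $K$ bounds the feedback that an agent receives from its faster teammates. We determine how far this condition can be relaxed, for monotone value backups and learning rates that decay polynomially in real time. If the local kernels have Dobrushin coefficient at most $\delta$, the equilibrium remains unique in the larger region $K+\beta\delta<1$. We show that MQL cannot exploit this. Whenever $K+\beta>1$, and for every $\delta>0$, there is a two-agent problem with a unique equilibrium on which MQL oscillates forever. This happens from an open set of initial tables, with probability tending to one as the initial learning rates tend to zero. The cause is that entries are updated at unequal frequencies. If each agent knows its own kernel and divides its learning rates by these frequencies, convergence holds almost surely for $K+\beta\delta<1$. This second threshold is also sharp: for $K+\beta\delta>1$, the corrected algorithm can oscillate in the same sense, and approximating an equilibrium is PPAD-hard.

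## 1 Introduction

Independent learning is the simplest approach to cooperative multi-agent reinforcement learning, but each learner faces an environment that changes as its teammates learn. One remedy is to give the agents different timescales [11]. Bizon Monroc et al. [5] apply it to wind farms, where turbines control their own yaws and interact through the power produced. They assume that a change in one agent's Q-table, once the faster agents have responded, changes its expected rewards by at most $K$ times as much. Their convergence theorem requires $\beta\le1-K$.

This condition is severe: at $\beta=0.99$ it allows a feedback gain of one percent. It also looks wasteful. Policies depend only on differences between Q-values, and when the local chain mixes quickly these differences contract much faster than $\beta$. One would expect mixing to replace discounting in the condition. We show that it does for uniqueness of the equilibrium, and that it does not for convergence of MQL.

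Asynchrony is known to affect fixed-point iterations. Chazan and Miranker [6] characterize the linear iterations that converge under all update schedules and delays, and [1] discusses the difficulty for relative value iteration. In MQL, no adversary chooses the schedule: it is generated by the learner's own policy. Unequal update frequencies produce cycles in social dilemmas [3], and aggregated Q-values can cycle around a unique equilibrium [16]. These works do not give a threshold for tabular learners with a common reward.

For games with independent chains, Etesami [8] proves PPAD-hardness when the players have different rewards. Jordan and Kamgarpour [9] study the learning of Nash equilibria when there is a potential. The equilibria of [5] are different, because each agent discounts its own future but sees its teammates in their stationary regime.

**Contributions of the paper**

All results assume a monotone backup (**A** 2.2). The results on learning use the polynomial rates of Section 2.2.

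- We show that **the threshold $K+\beta=1$ is exact for MQL, however fast the local chains mix** and even when the equilibrium is unique. This is our main construction.
- We show that **balancing the learning rates moves the threshold to exactly $K+\beta\delta=1$**, where $\delta$ bounds the Dobrushin coefficients. Balancing uses each agent's own kernel. It is the Markovian version of the normalization of Leslie and Collins [12]; see also [10].
- We show that for $K+\beta\delta>1$, **approximating an equilibrium is PPAD-hard**, with two agents and a common reward.

Section 2 sets out the model. Section 3 states the theorems and explains the mechanism, and Section 4 discusses what they mean for wind farms. The proofs are in the appendix.

## 2 Preliminaries: local learners in a transition-independent team

Throughout, $\|\cdot\|$ is the supremum norm and $\operatorname{sp}(x)=\max x-\min x$.

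### 2.1 Transition-independent teams

A *team* has $M$ agents with finite state spaces $S_i$ and finite action spaces $A_i$. They share a reward $r(s,a)$, bounded in absolute value by $R$, and a discount factor $\beta\in(0,1)$. As in the analysis of [5], there is no exogenous state. We call a pair $c=(s^i,a^i)$ an *entry*.

**Assumption 2.1.** *The transition kernel is a product of local kernels $P^i$. Each local chain is irreducible and aperiodic under every local policy with positive probabilities.*

The *mixing coefficient* of a team is its largest local Dobrushin coefficient,
$$\max_i\max_{c,c'}\tfrac12\|P^i(c,\cdot)-P^i(c',\cdot)\|_1 .$$

Agent $i$ keeps a table $Q^i$. In state $s^i$ it draws its action from $\phi(Q^i(s^i,\cdot))$, and it assigns that state the value $v(Q^i(s^i,\cdot))$. We fix $\phi$ and $v$ as follows.

**Assumption 2.2.** *The map $\phi$ is locally Lipschitz, gives every action positive probability, and satisfies $\phi(q+t\mathbf 1)=\phi(q)$. With two actions, $\phi(q)_1=p(q_1-q_2)$ for a $C^1$ bijection $p:\mathbb R\to(0,1)$ with bounded positive derivative. The backup $v$ is nondecreasing in each coordinate, with $v(0)=0$ and $v(q+t\mathbf 1)=v(q)+t$.*

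It follows that
$$\min(q-q')\le v(q)-v(q')\le\max(q-q'). \tag{1}$$

The backup in [5] is $v(q)=\phi(q)^Tq$, where $\phi$ is a regularized best response, and the contraction argument there needs it to be non-expansive. The log-barrier regularizer has this property. It gives $\phi(q)_a=\tau/(\Lambda-q_a)$ and $v(q)=\Lambda-|A_i|\tau$, where the normalizing constant $\Lambda$ increases with each $q_a$. The entropy regularizer does not [2], but softmax policies satisfy **A** 2.2 with the maximum or the log-mean-exp as backup. Our counterexamples therefore do not rely on a defect of single-agent learning.

### 2.2 Equilibria and learning rates

Let $\lambda^i_Q$ be the stationary distribution of the entries of agent $i$ under the policy $\phi(Q^i)$. Let $\bar r^i(Q)(c)$ be the expected reward when agent $i$ is at $c$ and the other agents' entries are drawn independently from their $\lambda^j_Q$. Define
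$$T^i(Q)=\bar r^i(Q)+\beta P^iv(Q^i),$$
where $v$ is applied state by state. An *equilibrium* is a solution of $Q=T(Q)$. For $v(q)=\phi(q)^Tq$, this is the notion used in [5].

At time $k\ge0$, agent $i$ updates only the entry $c$ that it has just visited:
$$Q^i_{k+1}(c)=Q^i_k(c)+\alpha^i_{k,c}\big[r_k+\beta v(Q^i_k(s^i_{k+1},\cdot))-Q^i_k(c)\big]. \tag{2}$$
Put $\alpha^i_k=(k+k_0)^{-l_i}$, with $k_0\ge1$ and $1\ge l_1>\dots>l_M>0$. Agent 1 is the slowest. We compare two algorithms:
$$\text{MQL: }\ \alpha^i_{k,c}=\alpha^i_k,\qquad\qquad \text{balanced MQL: }\ \alpha^i_{k,c}=\min\{1,\alpha^i_k/\lambda^i_{Q_k}(c)\}. \tag{3}$$

The first is the pointwise form of the real-time rates in [5, Assumption A.8]. To run the second, an agent needs its own kernel, but no information about the reward function or the other agents.

Fix $D\ge R/(1-\beta)$ that bounds the initial tables. By (1), all iterates stay in the *box* $\{\|Q\|\le D\}$.

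## 3 Sharp thresholds for multi-scale Q-learning iterates

We use Assumption 3.1 of [5] in the form in which it enters the proof there [5, Appendix A.5].

**Assumption 3.1.** *For every $i$ and all $Q^{\le i}$ in the box, the equations $Q^j=T^j(Q)$, $j>i$, have a unique solution $Z^{>i}(Q^{\le i})$. The reduced reward*
$$\rho^i(Q^{\le i})=\bar r^i\big(Q^{\le i},Z^{>i}(Q^{\le i})\big)$$
*is $K$-Lipschitz in $Q^i$ for the supremum norm.*

For $K,\beta\in(0,1)$ and $\delta\in(0,1]$, let $\mathcal T(K,\beta,\delta)$ be the class of teams with discount factor $\beta$ and mixing coefficient at most $\delta$ that satisfy **A** 2.1 and **A** 3.1. Our counterexamples satisfy **A** 3.1 for every $D$.

**Definition 1** (Failure)**.** *An algorithm fails on a team if there are a nonempty open set of initial tables and a constant $c_0>0$ with the following property. Take any initial tables in that set, any initial state and any exponents $l_i$ as above. With probability tending to one as $k_0\to\infty$, the policy of agent 1 does not converge, and at all times it is at distance at least $c_0$ from each of its equilibrium policies.*

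### 3.1 Mixing does not help MQL

**Theorem 1.** *Let $K,\beta\in(0,1)$ and $\delta\in(0,1]$, and assume **A** 2.2.*

1. *If $K+\beta<1$, every team in $\mathcal T(K,\beta,\delta)$ has a unique equilibrium, and MQL converges to it almost surely.*
2. *If $K+\beta>1$, some team in $\mathcal T(K,\beta,\delta)$ has two agents, two actions per agent and a unique equilibrium, and MQL fails on it.*

Part 1 is essentially the theorem of [5]. We include it because it follows from the argument that we need for Theorem 2. Part 2 is proved in Appendices A.3 to A.5.

To see the mechanism, suppose that the next state hardly depends on the current entry. All entries then share nearly the same continuation value, which we call the *level*. Adding $x$ to every reward raises the level by $x/(1-\beta)$, and should leave the policy unchanged. But consider a state with one frequent action and one rare action. The frequent entry records the current level while the rare entry still holds an old one. Their gap shows in the policy, and a teammate can react to it.

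Suppose that the two entries hold the levels $(x,x')$ at one moment and $(x',x)$ at another. The two tables differ by at least $|x-x'|$, even after a constant is added to one of them. Under **A** 3.1 the rewards may then differ by $K|x-x'|$, and the levels by $K|x-x'|/(1-\beta)$. This is enough to sustain the swing when $K>1-\beta$.

The difficulty is to lose no constant factor anywhere along a cycle. We use one such state for each pair of moments with sufficiently different levels. The agent's own policy opens and closes access to these states in the required order.

### 3.2 Balanced learning rates and their limit

**Theorem 2.** *Let $K,\beta\in(0,1)$ and $\delta\in(0,1]$, and assume **A** 2.2.*

1. *If $K+\beta\delta<1$, every team in $\mathcal T(K,\beta,\delta)$ has a unique equilibrium, and balanced MQL converges to it almost surely.*
2. *If $K+\beta\delta>1$, balanced MQL fails on some team in $\mathcal T(K,\beta,\delta)$ with two agents and two actions per agent.*

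Beyond this second threshold, the obstacle no longer depends on the algorithm.

**Theorem 3.** *Assume **A** 2.2, and fix $K,\beta\in(0,1)$ and $\delta\in(0,1]$ with $\beta$ rational and $K+\beta\delta>1$. There is $\varepsilon_0>0$ such that the following problem is PPAD-hard: given a team in $\mathcal T(K,\beta,\delta)$ with rational data, find $Q$ with $\|T(Q)-Q\|\le\varepsilon_0$. This holds with two agents, two actions per agent, and rewards bounded by a constant times $|S_1|$.*

The three regimes are as follows.

| | $K+\beta<1$ | $K+\beta\delta<1<K+\beta$ | $K+\beta\delta>1$ |
|---|---|---|---|
| Equilibrium | unique | unique | PPAD-hard to approximate |
| MQL | converges | can fail | can fail |
| Balanced MQL | converges | converges | can fail |

## 4 Consequences for wind farm control

The NetworkMQL algorithm of [5] uses the acyclic graph of wake interactions. Any two-agent team is a networked problem on the single edge $1\to2$, with local rewards $r^1=0$ and $r^2=r$. On this graph NetworkMQL coincides with MQL. Acyclicity therefore cannot relax the discount condition, even on a tree with one edge.

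Deterministic yaw increments have mixing coefficient 1, so the two thresholds coincide. Suppose instead that the wind is steady, and that each actuator is independently recentered with probability $q$ at every step. Then we may take $\delta=1-q$, and balanced MQL converges if the modified problem satisfies **A** 3.1 with $K<1-\beta+\beta q$. For $\beta=0.99$ and $q=0.1$, the bound on $K$ rises from $0.01$ to $0.109$.

Our counterexamples are not wake models. They may have large rewards, and the oscillation in Theorem 1 has small amplitude and involves rarely visited states. They show that a better guarantee for MQL must use more of the physics than $K$, $\beta$, the mixing coefficient and acyclicity.

## 5 Conclusion

Under our assumptions, the discount condition of [5] is the exact limit of MQL, although the equilibrium remains unique well beyond it. Balancing the learning rates closes this gap, up to the point where computing an equilibrium becomes PPAD-hard. We have not treated the two boundary cases, or learning rates based on visit counts such as those in the experiments of [5]. The exact threshold for yaw dynamics with a physical wake model also remains open.

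## A Appendix

### A.1 Removing the Markovian noise

Define the *speed* of entry $c$ by $w^i_c(Q)=\lambda^i_Q(c)$ for MQL and $w^i_c(Q)=1$ for balanced MQL. On the box, $\lambda^i_Q$ is Lipschitz and bounded away from zero. The cap in (3) is therefore inactive after a deterministic time. Restarting at that time, we may assume that it is never active.

The next lemma combines two standard tools, the Poisson equation [4] and a noise filter [17].

**Lemma 1.** *There are random tables $W_k$, with $W_0=0$, such that $X_k=Q_k-W_k$ satisfies*
$$X^i_{k+1}(c)=X^i_k(c)+\alpha^i_kw^i_c(Q_k)\big[T^i(Q_k)(c)-X^i_k(c)+O(\|W_k\|)\big]. \tag{4}$$
*Moreover, $W_k\to0$ almost surely, and $\sup_k\|W_k\|\to0$ in probability as $k_0\to\infty$.*

*Proof.* Fix $i$ and $c$, and write the increment of $Q^i_k(c)$ as $\alpha_kY_k$, with $\alpha_k=\alpha^i_k$. Given the history up to $(s_k,Q_k)$, the mean of $Y_k$ is a function $H(Q_k,s_k)$ that is Lipschitz in $Q_k$.

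For fixed $Q$, the global state chain has an irreducible transition matrix $P_Q$ and a product stationary law. The stationary mean of $H$ is therefore
$$\bar H(Q)=w^i_c(Q)\,(T^i(Q)-Q^i)(c).$$
The centered solution of $\psi-P_Q\psi=H-\bar H$ is bounded and Lipschitz in $Q$ on the box. Put $\psi_k=\psi(Q_k,s_k)$. Since $\|Q_{k+1}-Q_k\|=O(\alpha^M_k)$,
$$Y_k-\bar H(Q_k)=m_{k+1}+\psi_k-\psi_{k+1}+O(\alpha^M_k), \tag{5}$$
where the $m_{k+1}$ are bounded martingale differences.

Define $W_{k+1}=(1-\alpha_k)W_k+\alpha_k(Y_k-\bar H(Q_k))$ in this entry. Then $X_{k+1}=X_k+\alpha_k(\bar H(Q_k)+W_k)$, which gives (4).

The variable $W_k$ is a sum of the terms (5) at times $j<k$, with weights $\alpha_j\prod_{j<n<k}(1-\alpha_n)$. These weights sum to at most 1. They are nondecreasing in $j$, because $1/\alpha_{j+1}-1/\alpha_j\le1$, so each is at most $\alpha_{k-1}$.

By Azuma's inequality, the martingale part exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(C\alpha_{k-1}))$. These bounds are summable in $k$, and their sum tends to zero as $k_0\to\infty$. Summation by parts bounds the telescoping part by $C\alpha_{k-1}$. The last part is at most $C\alpha^M_0$. It also tends to zero with $k$, since $\alpha^M_j\to0$ and the weight of each fixed $j$ tends to zero. ∎

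### A.2 Proof of the convergence statements

We prove part 1 of Theorems 1 and 2. Fix $Q^{<i}$, and let
$$\hat T^i(q)=\rho^i(Q^{<i},q)+\beta P^iv(q).$$
This map preserves the box. If $K+\beta<1$, it is a contraction for $\|\cdot\|$.

Now suppose that $\vartheta=K+\beta\delta<1$. Adding a constant to $q$ does not change $\rho^i$. Hence
$$\|\rho^i(Q^{<i},q)-\rho^i(Q^{<i},q')\|\le\tfrac K2\operatorname{sp}(q-q').$$
For nearby interior points, this follows by centering $q-q'$. It extends to the box by subdividing segments and by continuity.

By (1) and the inequality $\operatorname{sp}(P^ix)\le\delta\operatorname{sp}(x)$ [15, Section 6.6],
$$\operatorname{sp}(\hat T^iq-\hat T^iq')\le\vartheta\operatorname{sp}(q-q'),\qquad \|\hat T^iq-\hat T^iq'\|\le\beta\|q-q'\|+\tfrac K2\operatorname{sp}(q-q').$$
Thus $\hat T^i$ is a contraction for the norm $\|x\|_*=\|x\|+\operatorname{sp}(x)/(1-\vartheta)$, with modulus $\vartheta'=\max\{\beta,(1+\vartheta)/2\}$.

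In either case, $\hat T^i$ has a unique fixed point $Z^i(Q^{<i})$. By backward induction on $i$, these fixed points are Lipschitz in their arguments, and composing them gives $Z^{>i}$. The case $i=1$ gives a unique equilibrium.

Put $\xi_k=X^i_k-Z^i(Q^{<i}_k)$. From (4),
$$\xi_{k+1}(c)=(1-\alpha^i_kw^i_c)\,\xi_k(c)+\alpha^i_kw^i_c\big[\hat T^i(Q^i_k)-\hat T^i(Z^i(Q^{<i}_k))+\eta_k\big](c), \tag{6}$$
where, with $\alpha^0_k=0$,
$$\|\eta_k\|\le C\big(\|W_k\|+\|Q^{>i}_k-Z^{>i}(Q_k^{\le i})\|+\alpha^{i-1}_k/\alpha^i_k\big).$$

We show by backward induction on $i$ that $\xi_k\to0$ almost surely. Lemma 1 and the induction hypothesis give $\eta_k\to0$. For MQL, let $\underline w>0$ be a lower bound on the speeds. Then (6) gives
$$\|\xi_{k+1}\|\le\big(1-(1-K-\beta)\underline w\,\alpha^i_k\big)\|\xi_k\|+o(\alpha^i_k).$$
For balanced MQL, all speeds equal 1. So (6) is a convex combination of vectors, and
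$$\|\xi_{k+1}\|_*\le\big(1-(1-\vartheta')\alpha^i_k\big)\|\xi_k\|_*+o(\alpha^i_k).$$
Since $\sum_k\alpha^i_k=\infty$, the induction step follows in both cases. Therefore $Q^1_k,\dots,Q^M_k$ converge in turn to their equilibrium values. ∎

### A.3 Prescribing the feedback through a second agent

From now on there are two agents, each with actions $\{1,2\}$. The map $T^2$ is a $\beta$-contraction in $Q^2$, so the response $Z(Q^1)$ of agent 2 is unique and locally Lipschitz. Since $\bar r^2$ does not depend on $Q^2$, **A** 3.1 constrains only $\rho^1$.

We call $Q^1(s,1)-Q^1(s,2)$ the *gap* at $s$. For $\delta<1$, a state $o$ is a *$\delta$-hub* if every entry leads to it with probability at least $1-\delta$. A kernel with a $\delta$-hub has Dobrushin coefficient at most $\delta$.

The next lemma uses the mismatch between discounted values and undiscounted visit frequencies, which is familiar from policy gradient methods [13].

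**Lemma 2.** *Let $0<\delta<1$. Suppose that the kernel of agent 1 satisfies **A** 2.1 and has a $\delta$-hub. Let $S_0\subset S_1$ consist of states whose stationary probabilities are bounded away from zero over all policies. Let $\rho$ map tables to tables and have Lipschitz constant less than $K$. Suppose that $\rho$ depends only on the gaps at $S_0$, clipped to a bounded interval.*

*Then, for every $\eta>0$, there are a second agent and a common reward such that the team belongs to $\mathcal T(K,\beta,\delta)$ and $\sup\|\rho^1-\rho\|\le\eta$.*

*Proof.* We first realize any map of the form
$$Q^1\longmapsto\sum_{m=1}^N V_m\,p\big(\langle U_m,\lambda^1_Q\rangle\big), \tag{7}$$
where $U_m$ and $V_m$ are tables of agent 1.

Give agent 2 a hub, a dummy state, and states $m,m'$ for $1\le m\le N$. The hub leads to each $m$ with probability $\delta/N$. From $m$, action 1 leads to $m'$ with probability $\delta$, and action 2 leads to the dummy state with probability $\delta$. All remaining probability goes to the hub. Under every policy, state $m$ has stationary probability $d_0=\delta/(N(1+\delta+\delta^2))$.

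Suppose that agent 1 is at entry $c$. The reward is $r'_m(c)$ if agent 2 is at entry $(m,1)$, it is $r''_m(c)$ if agent 2 is in state $m'$, and it is zero otherwise. Since $\beta\ne1$, we can choose these rewards so that
$$r'_m+\beta\delta r''_m=U_m,\qquad r'_m+\delta r''_m=V_m/d_0 .$$

At the fixed point of $T^2$, the value of $m'$ exceeds that of the dummy state by $\langle r''_m,\lambda^1_Q\rangle$. By the first equation, the gap of agent 2 at $m$ is $\langle U_m,\lambda^1_Q\rangle$. By the second, every policy $\pi^2$ gives
$$\bar r^1=\sum_mV_m\,\pi^2(1\mid m). \tag{8}$$
So $\rho^1$ is the map (7).

Now smooth $\rho$ by convolution in the gap variables, using a kernel of small support. This changes $\rho$ by at most $\eta/2$ and does not increase its Lipschitz constant. The gap at $s$ is $p^{-1}(\pi^1(1\mid s))$. Because of the clipping, the smoothed map extends to a $C^1$ function of these probabilities on $[0,1]^{S_0}$. Furthermore,
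$$\pi^1(1\mid s)=\frac{\lambda^1_Q(s,1)}{\lambda^1_Q(s,1)+\lambda^1_Q(s,2)},$$
and the denominator is bounded away from zero for $s\in S_0$. The smoothed map therefore equals $\Psi(\lambda^1_Q)$ for a $C^1$ function $\Psi$ defined on the whole space.

We use [14, Theorem 4.1]: if $p$ is $C^1$ and not a polynomial, linear combinations of the functions $x\mapsto p(\langle u,x\rangle+b)$ approximate any $C^1$ function, together with its first derivatives, uniformly on compact sets. Apply this to each component of $\Psi$ on the probability simplex, where the constants $b$ can be absorbed into $u$. This gives a map of the form (7).

Finally, $Q^1\mapsto\lambda^1_Q$ is globally Lipschitz, because $p$ is Lipschitz and the kernel has a hub. The approximation error, as a function of $Q^1$, thus has arbitrarily small supremum and Lipschitz constant. ∎

**Lemma 3.** *Fix a two-agent team, a bounded set of initial tables and $\eta>0$. There is $\eta_0>0$ with the following property. If $\|Q^2_0-Z(Q^1_0)\|<\eta_0$, then with probability tending to one as $k_0\to\infty$ there is a sequence $X_k$, with $X_0=Q^1_0$, such that for all $k$ we have $\|X_k-Q^1_k\|\le\eta$ and*
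$$X_{k+1}(c)=X_k(c)+\alpha^1_kw^1_c(X_k)\big[\rho^1(X_k)+\beta P^1v(X_k)-X_k+\eta_k\big](c),\qquad\|\eta_k\|\le\eta. \tag{9}$$

*Proof.* Equation (6) holds for $i=2$, where $\hat T^2$ is a $\beta$-contraction. By induction on $k$,
$$\sup_k\|\xi_k\|\le\|\xi_0\|+C\Big(\sup_k\|W_k\|+k_0^{\,l_2-l_1}\Big).$$
By Lemma 1, $Q^2_k$ is uniformly close to $Z(Q^1_k)$ with the required probability. Substitute this into (4) for $i=1$. All the maps involved are Lipschitz on bounded sets, and the speeds are bounded away from zero there. ∎

**Lemma 4.** *Let $\Phi$ be a locally Lipschitz vector field and let $\mathcal K$ be compact. For each point of $\mathcal K$, suppose that we are given a time $T>0$ at which the solution of $\dot y=\Phi(y)$ from that point lies in the interior of $\mathcal K$. Call the solution on $[0,T]$ a lap. There is $\zeta>0$ with the following property. Let*
$$y_{k+1}=y_k+a_k(\Phi(y_k)+\eta_k),\qquad y_0\in\mathcal K,\quad 0<a_k\le\zeta,\quad\textstyle\sum_ka_k=\infty,$$
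*where $\|\eta_k\|\le\zeta$ whenever $y_k$ is within $1/20$ of a lap. Then $(y_k)$ splits into infinitely many consecutive blocks, each within Hausdorff distance $1/20$ of a lap.*

*Proof.* By the discrete Grönwall inequality, each $y\in\mathcal K$ has a tolerance $\zeta_y>0$ with this property. A sequence that starts within $\zeta_y$ of $y$, with steps and errors at most $\zeta_y$, follows the lap of $y$ within $1/20$ and then lies in $\mathcal K$. Cover $\mathcal K$ by finitely many balls $B(y,\zeta_y)$, take the smallest of their tolerances, and iterate. ∎

### A.4 A relay of outdated values

In the following system, each *cell* $n$ has a frequently updated value $f_n$ and a rarely updated value $g_n$. All values move toward a common level $\ell$. The level and the speeds depend only on the gaps $\Delta=f-g$:
$$\dot f_n=e_n(\Delta)\,(\ell(\Delta)-f_n),\qquad \dot g_n=\varepsilon\,e_n(\Delta)\,(\ell(\Delta)-g_n). \tag{10}$$

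**Lemma 5.** *Let $1<\gamma\le2$. There are a finite set of cells, a number $\varepsilon\in(0,1)$, functions $\ell$ and $e_n$, and a nonempty compact set $\mathcal K\subset\{\|(f,g)\|\le3/2\}$ such that:*

- *the functions depend only on $\Delta$ clipped coordinatewise to $[-3,3]$;*
- *$\ell$ is $\gamma/2$-Lipschitz with values in $[-1,1]$, and each $e_n$ is Lipschitz with values in $[0,1]$;*
- *every point of $\mathcal K$ has a lap of (10) along which $\|\Delta\|\ge0.9$, and on which $\ell(\Delta)$ takes a value above $0.9$ and a value below $-0.9$.*

*Proof.* Choose $0<\kappa\le1/100$ with $\gamma(1-8\kappa)\ge1$, and an integer $H\ge200/\kappa$. Put
$$h=1/H,\qquad\omega=\kappa/10,\qquad\varepsilon=\kappa^2/5.$$
The functions below are to be evaluated at the clipped gaps. The cube $\{\|(f,g)\|\le3/2\}$ is invariant, so clipping never affects the solutions that we consider.

**Cells.** A *slot* is an integer modulo $4H$. Slot $m$ has the level $x_m=1-|m|h$, for $-2H\le m\le2H$. A cell is an unordered pair $n=\{m,m'\}$ of slots with $|x_m-x_{m'}|\ge1/4$.

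The *bank* $\mathcal B_m$ is the set of cells containing $m$. Each bank has more than three cells, including one whose levels differ by at least 1. Any four consecutive banks are disjoint.

The coordinates of the cell $n=\{m,m'\}$ *relative to $m$* are
$$\hat f=\frac{f_n-x_{m'}}{x_m-x_{m'}},\qquad \hat g=\frac{g_n-x_{m'}}{x_m-x_{m'}},\qquad z=\hat f-\hat g=\frac{\Delta_n}{x_m-x_{m'}} .$$
Relative to $m'$, they are $1-\hat f$, $1-\hat g$ and $-z$. Let $\underline z_m$ and $\bar z_m$ be the minimum and maximum of $z$ over $\mathcal B_m$, relative to $m$.

Bank $m$ will *charge* from $(\hat f,\hat g)\approx(0,0)$ to $(1,0)$, wait until bank $m+1$ has charged, and then *discharge* to $(1,1)$.

**The level.** Define the nonempty closed sets
$$\mathcal A_m=\big\{\Delta:\ \underline z_m\ge1-8\kappa,\ \ |\Delta_n|\le\tfrac14\text{ for all }n\notin\mathcal B_{m-1}\cup\mathcal B_m\cup\mathcal B_{m+1}\big\}.$$
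Following McShane's extension formula, put
$$\ell(\Delta)=\min\Big\{1,\ \min_m\big[x_m+\tfrac\gamma2\operatorname{dist}(\Delta,\mathcal A_m)\big]\Big\}.$$
This function is $\gamma/2$-Lipschitz. We claim that
$$\Delta\in\mathcal A_m\quad\Longrightarrow\quad x_m-h\le\ell(\Delta)\le x_m. \tag{11}$$

The upper bound is immediate. For the lower bound, take $\Delta'\in\mathcal A_{m'}$ with $d=x_m-x_{m'}>h$. It suffices to show that $\frac\gamma2\|\Delta-\Delta'\|\ge d$.

- If $d\ge1/4$, the cell $n=\{m,m'\}$ has $\Delta_n\ge(1-8\kappa)d$ and $\Delta'_n\le-(1-8\kappa)d$. The inequality follows from the choice of $\kappa$.
- If $d<1/4$, choose $m''$ with $|x_{m''}-x_{m'}|\ge1$. Neither $m'$ nor $m''$ belongs to $\{m-1,m,m+1\}$. So the cell $n=\{m',m''\}$ has $|\Delta_n|\le1/4$ and $|\Delta'_n|\ge3/4$. Hence $\|\Delta-\Delta'\|\ge1/2>2d$.

**The speeds.** Write $x_+=\max\{x,0\}$, and define
$$\begin{aligned}
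E^{\rm out}_m&=(\underline z_{m+1}-1+8\kappa)_+,\\
E^{\rm in}_m&=(1-7\kappa-\underline z_m)_+\Big[(\underline z_m-\tfrac14)_++(\underline z_{m-1}-1+8\kappa)_+\,(\kappa-\bar z_{m-2})_+\Big],\\
E_m&=\min\{\tfrac12,\ E^{\rm out}_m+E^{\rm in}_m\},\qquad e_{\{m,m'\}}=E_m+E_{m'} .
\end{aligned}$$
The first term discharges a bank once its successor is charged. The second starts a charge when the two previous banks are ready, and then sustains it.

**The stages.** A cell is *at rest at slot $j$* if $|1-\hat f|\le2\kappa$ and $|1-\hat g|\le2\kappa$ relative to $j$. Such a cell has $|z|\le4\kappa$ and $|\Delta_n|\le1/4$. Let $\mathcal K_m$ be the compact set defined by three conditions.

1. Relative to $m$, all cells of $\mathcal B_m$ have $|\hat g|\le3\kappa$ and $\hat f\le1+\kappa$. Also $1/3\le\underline z_m\le2/3$.
2. Relative to $m-1$, all cells of $\mathcal B_{m-1}$ have $|\hat g|\le4\kappa$ and $\hat f\le1+\kappa$. Also $\underline z_{m-1}\ge1-8\kappa$.
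3. Every other cell is at rest at whichever of its two slots is met first when going backward from $m$.

This set is nonempty and lies in the invariant cube. Start in $\mathcal K_m$, and let $t^*\le\infty$ be the first time at which $\underline z_{m+1}=1/2$. We show that $t^*$ is finite and that the solution is then in $\mathcal K_{m+1}$.

Consider an initial subinterval of $[0,t^*]$ on which
$$|\ell(\Delta)-x_m|\le3h,\qquad \underline z_j\le\tfrac14\quad\text{for all }j\notin\{m-1,m,m+1\}. \tag{12}$$
On it, $E_j^{\rm out}$ vanishes unless $j\in\{m-2,m-1\}$, and $E^{\rm in}_j$ vanishes unless $j\in\{m-1,m,m+1\}$. So only the four disjoint banks $j=m-2,\dots,m+1$ can move. Relative to $j$, their cells satisfy
$$\dot{\hat f}=E_j(\hat\ell-\hat f),\qquad\dot{\hat g}=\varepsilon E_j(\hat\ell-\hat g),\qquad|\hat\ell-1|\le20h\le\omega. \tag{13}$$
In particular, a cell at rest at one of these slots stays at rest, and strict inequalities stay strict. We need two further consequences of (13).

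*Charging.* Suppose that $E^{\rm out}_j=0$, and that bank $j$ starts with $\underline z_j\ge-1$ and all $|\hat g|\le4\kappa$. We claim that
$$\dot{\underline z}_j\ge\kappa E_j\ \text{ almost everywhere, and every }\hat g\text{ changes by less than }\kappa. \tag{14}$$
Argue as long as all $|\hat g|\le5\kappa$. If $\underline z_j\ge1-7\kappa$, then $E_j=0$. Otherwise, a cell attaining the minimum has $\hat f\le1-2\kappa$, so
$$\dot z\ge E_j(2\kappa-\omega-2\varepsilon)\ge\kappa E_j .$$
The total increase of $\underline z_j$ is at most 2, so $\int E_j\le2/\kappa$. Each $\hat g$ therefore changes by at most $4\varepsilon/\kappa<\kappa$. The bound $5\kappa$ is never reached, and (14) follows.

*Discharging.* Let $u=\int_0^tE_{m-1}$. A cell of $\mathcal B_{m-1}$ starts with $|1-\hat f|\le12\kappa$ and $|\hat g|\le4\kappa$. Integrating (13) gives
$$|1-\hat f|\le\omega+12\kappa e^{-u},\qquad\big|1-\hat g-(1-\hat g(0))e^{-\varepsilon u}\big|\le\omega. \tag{15}$$
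If $z<\kappa$ at some time, then $(1-\hat g(0))e^{-\varepsilon u}\le14\kappa$, which forces $u\ge1/\varepsilon$. Hence $|1-\hat f|\le2\omega$ and $-\omega\le1-\hat g<\kappa+2\omega$. From then on, the cell is at rest at $m-1$, with strict inequalities.

**Condition (12) persists.** Statement (14) applies to banks $m$ and $m+1$, so $\underline z_m$ is nondecreasing. While $\underline z_m\le1-8\kappa$, it also applies to bank $m-1$, and bank $m+1$ does not move. During this period $\Delta\in\mathcal A_{m-1}$. Afterwards $\Delta\in\mathcal A_m$. By (11), we have $|\ell-x_m|\le2h$ throughout.

Every bank $j\notin\{m-1,m,m+1\}$ contains a cell outside these three banks. That cell is at rest, so $\underline z_j\le4\kappa$.

Both inequalities in (12) thus hold with a fixed margin, at time 0 and on the whole subinterval. By continuity, they hold up to $t^*$.

**The stage ends.** Suppose that $t^*=\infty$. By (14) and the first term in the bracket of $E^{\rm in}_m$, the quantity $\underline z_m$ eventually exceeds $1-\frac{15}2\kappa$. From then on $E_{m-1}\ge\kappa/2$, so (15) gives $\bar z_{m-1}\le\kappa/2$ at all large times. Then $E_{m+1}$ is bounded away from zero, and (14) makes $\underline z_{m+1}$ reach $1/2$. This is a contradiction.

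Bank $m+1$ can start to move only when $\underline z_m>1-8\kappa$ and $\bar z_{m-1}<\kappa$. So at time $t^*$, bank $m-1$ is strictly at rest. By (14), bank $m$ has $|\hat g|<4\kappa$ and bank $m+1$ has $|\hat g|<3\kappa$. Both banks have moved, so (13) gives $\hat f<1+\kappa$ in both.

The solution is therefore in $\mathcal K_{m+1}$, and the conditions on banks $m-1$, $m$ and $m+1$ hold strictly. All other cells have stayed at rest.

**The lap.** Take $\mathcal K=\mathcal K_0$. After $4H$ stages the solution is back in $\mathcal K_0$. Every bank has been processed, so all the defining inequalities are strict, and the solution is in the interior. At all times $\Delta$ belongs to some $\mathcal A_m$, so $\|\Delta\|\ge1-8\kappa\ge0.9$. Finally, $\ell>0.9$ during stage 0 and $\ell<-0.9$ during stage $2H$. ∎

### A.5 Proof of Theorem 1, part 2

Decreasing $\delta$ if necessary, assume that $\delta\le1/2$ and $K+\beta\delta<1$. By Appendix A.2, every team in the class then has a unique equilibrium.

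Choose $\gamma\in(1,2]$ with $(1-\beta)\gamma<K$. Take the system of Lemma 5, and its tolerance $\zeta$ from Lemma 4. The remaining parameters are chosen in this order: a small $\theta>0$, a large integer $J$, a small $\mu\le\delta$, and then small $\mu',\eta\le\mu$.

**The kernel.** Agent 1 has a hub $o$. For each cell $n$, it also has a state $n$ and a chain of $J$ *gates* leading to $n$. Let $N_0$ be the number of cells. The transitions are as follows.

- The hub leads to the first gate of each chain with probability $\mu/N_0$.
- Each gate but the last leads to the next gate with probability $\mu$ under action 1, and $\mu/2$ under action 2.
- The last gate leads to $n$ with probability $\mu'$ under action 1, and $\mu'/2$ under action 2.
- All remaining probability goes to the hub.

The stationary state distribution $d$ satisfies $d(o)\ge1-\mu$ and
$$d(n)=d(o)\,\frac{\mu^J\mu'}{N_0}\prod_{\text{gates }s\text{ of }n}\frac{1+\pi^1(1\mid s)}2 . \tag{16}$$
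In particular, $d(n)$ is bounded away from zero over all policies.

**The feedback.** Choose $b$ with $p(b)=1/(1+\varepsilon)$. Read the variables of (10) from a table $Q$ by
$$f_n=\frac{Q(n,1)-b}{\theta},\qquad g_n=\frac{Q(n,2)}{\theta},\qquad\Delta=f-g.$$
For large $J$, define
$$u_n(\Delta)=p^{-1}\Big(\tfrac32\big(e_n(\Delta)+\theta\big)^{1/J}-1\Big).$$
For fixed $\theta$, the Lipschitz constant of $u_n$ is $O(1/J)$.

Let $\sigma(\Delta)$ be the table that equals $u_n(\Delta)$ at action 1 of every gate of $n$, equals $b$ at $(n,1)$, and is zero elsewhere. Set
$$\rho(Q)=(1-\beta)\theta\,\ell(\Delta)\mathbf 1+\sigma(\Delta),\qquad Y(\Delta)=\theta\,\ell(\Delta)\mathbf 1+\sigma(\Delta).$$
The map $Q\mapsto\Delta$ is $2/\theta$-Lipschitz. So $\rho$ has Lipschitz constant at most $(1-\beta)\gamma+O(1/J)$, and we choose $J$ to make this less than $K$. Lemma 2 supplies agent 2 and the common reward.

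**The hub and the gates follow the cells.** Let $\xi$ be the restriction of $Q-Y(\Delta)$ to the hub and the gates. Take initial tables such that $(f,g)$ is in the interior of $\mathcal K$, $\|\xi\|<\mu$, and $Q^2_0$ is as in Lemma 3. These conditions define a nonempty open set.

Work on the event of Lemma 3, and read all variables from $X_k$. Equation (9) holds with $\rho$ in place of $\rho^1$ and with errors at most $2\eta\le1$. By (1) and induction, $\|X_k\|\le B$ for a constant $B$ that does not depend on $\mu$, $\mu'$ or $\eta$.

Every entry leads to the hub with probability at least $1-\mu$, and both hub entries of $Y$ equal $\theta\ell$. Hence
$$\|\rho(X_k)+\beta P^1v(X_k)-Y(\Delta_k)\|\le\beta\|\xi_k\|+2\mu B. \tag{17}$$

The entries of the cells have speeds at most $\mu'$, so $\|Y(\Delta_{k+1})-Y(\Delta_k)\|\le C\mu'\alpha^1_k$. The entries of the hub and gates have speeds at least some $\underline w>0$. Neither $C$ nor $\underline w$ depends on $\mu'$ or $\eta$. Choose $\mu'$ with $C\mu'\le\underline w\mu$.

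By (9) and (17), each entry of $\xi_{k+1}$ is a convex combination of the same entry of $\xi_k$ and a number of absolute value at most $\beta\|\xi_k\|+(2B+3)\mu$. Therefore
$$\|\xi_k\|\le\frac{(2B+3)\mu}{1-\beta}\qquad\text{for all }k. \tag{18}$$

**The cells follow the relay.** Below, the constants in $O(\mu)$ may depend on $\theta$ and $J$. By (18), the gap at each gate of $n$ is $u_n(\Delta_k)+O(\mu)$. Equation (16) then gives
$$d(n)=\Lambda\,\big(e_n(\Delta_k)+\theta+O(\mu)\big),\qquad\Lambda=(3\mu/4)^J\mu'/N_0 .$$
When $\|(f,g)\|\le2$, the two actions at $n$ have probabilities $\frac1{1+\varepsilon}+O(\theta)$ and $\frac\varepsilon{1+\varepsilon}+O(\theta)$. By (17) and (18), both $f_n$ and $g_n$ move toward $\ell(\Delta_k)+O(\mu)$.

So $(f,g)$ is a perturbed Euler scheme for (10), with steps $a_k=\alpha^1_k\Lambda/(1+\varepsilon)$. When $\|(f,g)\|\le2$, its errors are at most $C_1\theta+C_2\mu$. Here $C_1$ depends only on $p$, and $C_2$ does not depend on $\mu$, $\mu'$ or $\eta$. Choose $\theta$ with $C_1\theta\le\zeta/2$, and later $\mu$ with $C_2\mu\le\zeta/2$. Lemma 4 then applies for large $k_0$.

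Also take $\eta\le\theta/40$, so that the vectors $\Delta$ read from $X_k$ and from $Q^1_k$ differ by at most $1/20$. The vector read from $Q^1_k$ has norm at least $3/4$ at all times. Its level $\ell(\Delta)$ is above $1/2$ infinitely often and below $-1/2$ infinitely often. The gaps are bounded and determine the policy bijectively, so the policy does not converge.

Finally, both actions at a state $n$ lead to the hub. The equilibrium gap at $n$ is therefore within $2\eta$ of $b$, so $\|\Delta\|\le1/20$ at equilibrium. At every time, some gap of $Q^1_k$ thus differs from its equilibrium value by at least $\theta/2$. Since $p$ is strictly increasing, this gives the constant $c_0$ of Definition 1. ∎

### A.6 Proofs of Theorem 2, part 2, and Theorem 3

Decreasing $\delta$ slightly if necessary, assume that it is rational, that $\delta<1$, and that $K>1-\beta\delta$. Let $\chi$ denote clipping to $[-1,1]$. Let $\Theta:\mathbb R^d\to[-1,1]^d$ be a Lipschitz function of the clipped coordinates.

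Agent 1 has a hub and states $j^\circ,j^+,j^-$ for $1\le j\le d$. Call $(j^\circ,1),(j^+,1),(j^+,2)$ the *positive triple* of $j$, and $(j^\circ,2),(j^-,1),(j^-,2)$ its *negative triple*.

Every entry leads to the hub with probability $1-\delta$. With the remaining probability, the positive triple of $j$ leads to $j^+$, the negative triple leads to $j^-$, and the hub leads to a uniformly chosen $j^\circ$. Under every policy, $j^\circ$ has stationary probability $\delta(1-\delta)/d$.

Let $y_j$ be half the gap at $j^\circ$, which is a 1-Lipschitz function of the table. Define
$$\Gamma_j(y)=(1-\beta\delta)\big[(1-t)\chi(y_j)+t\,\Theta_j(y)\big],$$
where $t\in(0,1)$ is small enough that $\Gamma$ has Lipschitz constant less than $K$. Let $\rho$ equal $\Gamma_j(y)$ on the positive triple of $j$, $-\Gamma_j(y)$ on the negative triple, and zero at the hub. Realize $\rho$ within $\eta$ by Lemma 2.

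For any table $Q$, the entries of $\hat T^1Q$ in each triple agree within $2\eta$. Suppose that the entries of $Q$ itself agree within $O(\eta)$ in each triple. By (1), the values of $j^+$ and $j^-$ then differ by $2y_j+O(\eta)$, so
$$y_j(\hat T^1Q)-y_j=(1-\beta\delta)\big[(1-t)\chi(y_j)+t\,\Theta_j(y)-y_j\big]+O(\eta). \tag{19}$$

**Proof of Theorem 2, part 2.** Take $d=2$ and write $y^\perp=(-y_2,y_1)$. On $[-1,1]^2$, put
$$\Theta(y)=\frac{y+y^\perp}{2\max\{|y|_2,1/4\}}.$$
For radii $\varrho\in[1/4,1]$, the field $\Theta(y)-y$ has radial component $1/2-\varrho$ and tangential component $1/2$. Let $\mathcal K$ be the annulus $0.4\le\varrho\le0.6$. Every solution from $\mathcal K$ makes a full turn and ends in the interior of $\mathcal K$.

Start with $y$ in that interior, with the entries of each triple differing by less than $\eta$, and with $Q^2_0$ as in Lemma 3. All speeds in (9) equal 1. Subtracting the recursions of two entries in a triple shows that they stay within $4\eta$ of each other.

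By (19), $y$ is a perturbed Euler scheme for $\dot y=\Theta(y)-y$ inside $[-1,1]^2$, with steps $t(1-\beta\delta)\alpha^1_k$ and errors $O(\eta)$. For small $\eta$ and large $k_0$, Lemma 4 shows that $y(Q^1_k)$ circles forever with $0.3\le\varrho\le0.7$. By (19) again, no equilibrium has $1/4\le\varrho\le1$. Hence balanced MQL fails. ∎

**Proof of Theorem 3.** We reduce from Pure-Circuit, which is PPAD-complete [7, Theorem 2.1]. An instance has $d$ nodes, each the output of exactly one gate, and each gate involves three distinct nodes. One must assign values in $\{0,1,\bot\}$ to the nodes, subject to two kinds of constraint.

- A NOR gate has two inputs and one output. The output must be 1 if both inputs are 0, and must be 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

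For a NOR gate with inputs $u,u'$ and output $j$, put
$$\Theta_j(y)=\chi(-2\max\{y_u,y_{u'}\}).$$
For the two outputs of a PURIFY gate with input $u$, use $\chi(4y_u+1)$ and $\chi(4y_u-1)$.

Decode $y_j\ge1/2$ as 1, decode $y_j\le-1/2$ as 0, and decode every other value as $\bot$. If $|\chi(y_j)-\Theta_j(y)|\le1/2$ for all $j$, all the constraints hold.

The map $\Theta$ is 4-Lipschitz, so $t$ does not depend on the circuit. Each $\Gamma_j$ is one of three fixed functions of at most three coordinates. We carry out the smoothing and approximation of Lemma 2 once for each of these functions, in the variables $\pi^1(1\mid j^\circ)$. After a small perturbation, the coefficients are rational. The resulting accuracy and Lipschitz constant do not depend on $d$.

Since
$$\pi^1(1\mid j^\circ)=\frac{d}{\delta(1-\delta)}\,\lambda^1_Q(j^\circ,1),$$
the approximation has the form (7), with $N=O(d)$ terms and $\sum_m|V_m(c)|=O(1)$ for every entry $c$. The team is thus built in polynomial time, and its rewards are $O(d)$.

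Now suppose that $\|T(Q)-Q\|\le\eta$. Then $\|Q^2-Z(Q^1)\|\le\eta/(1-\beta)$, and (8) gives $\|\hat T^1Q^1-Q^1\|=O(\eta)$. In particular, the entries of each triple agree within $O(\eta)$. By (19),
$$\big|y_j-(1-t)\chi(y_j)-t\,\Theta_j(y)\big|\le C\eta,$$
where $C$ does not depend on the circuit but may depend on the approximations.

To separate the two sources of error, repeat this computation with $\|T(Q)-Q\|\le\varepsilon_0$. The bound becomes $\eta'=C_3\eta+C_4\varepsilon_0$. Here $C_3$ depends only on $\beta$ and $\delta$, while $C_4$ also depends on $p$ and the three approximations. Choose first $\eta$ and then $\varepsilon_0$ so that $\eta'\le t/4$.

The bound gives $|y_j|\le1+\eta'$, hence $|y_j-\chi(y_j)|\le\eta'$. Therefore
$$|\chi(y_j)-\Theta_j(y)|\le2\eta'/t\le1/2$$
for every $j$, and the decoded assignment solves the circuit. ∎
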